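\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cross-Prediction Without Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning can stretch a small labeled dataset: a model fitted to the labels is applied to abundant unlabeled data, and the same labels then correct its bias. Cross-prediction \cite{zc} pays nothing for this reuse, in that its variance is the model's test error divided by the number of labels $n$. That guarantee needs the fitted models to concentrate around a fixed function, which typically fails in high dimensions. We prove that concentration is unnecessary. When labels take finitely many values or have a bounded conditional density, the same variance is attainable for every learner that does not \emph{memorize}: a typical training point must not have nonvanishing influence on a $1/n$ share of the population. Uniform stability at any rate is enough, and the learner may be trained on any fixed fraction of the labels below one. The estimator is unbiased and its normal confidence interval is asymptotically valid whether or not the learner memorizes. For features satisfying a log-Sobolev inequality, in any dimension, the variance guarantee covers \emph{every} learner provided the regression function has Lipschitz constant $o(\sqrt{\log n})$. This order is sharp: at order $\sqrt{\log n}$, every estimator can be forced to lose a factor arbitrarily close to $K/e$ against the test error of the $K$-fold models. The estimator comes from a minimax argument; we do not give an efficient algorithm.
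\end{abstract}

\section{Introduction}

Labels are often the expensive part of a study. Field visits and expert annotations are scarce, while images and records are plentiful. A researcher in this position would like each label to serve two purposes: training a model that predicts the missing labels, and measuring the error of that model so that the final conclusions remain valid.

If the model were supplied from outside, the gain would be easy to describe. Prediction-powered inference \cite{ppi} estimates a population mean with variance $R/n$, where $n$ is the number of labels and $R$ is the variance of the model's prediction error. We call $R/n$ the \emph{oracle variance}. Zrnic and Cand\`es \cite{zc} showed that $K$-fold cross-prediction attains it with models trained on the same $n$ labels, provided that independent training runs return nearly the same function.

That proviso excludes much of the regime in which reusing labels matters. When the effective number of parameters is comparable to $n$, additional labels still improve the model appreciably, and the fitted function remains random. The folds are then correlated. Recent work computes this correlation in particular models, or estimates it and adjusts the interval \cite{jiang,fava,pintelas}. This leaves open whether the oracle variance is attainable at all.

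We show that it is, unless the learner \emph{memorizes}. By memorization we mean that one training point changes the predictions by a constant amount on a share of order $1/n$, or more, of the population. A lookup table over roughly $n$ groups is the basic example. Our results are as follows.
\begin{itemize}
\item For any learner trained on a fixed fraction $\rho<1$ of the labels, there is an unbiased estimator with a valid normal confidence interval whose variance is asymptotically at most $R/n$ at every distribution where the learner does not memorize. At all other distributions it remains valid and is asymptotically no worse than the sample mean (Theorem~\ref{thm:main}). For finite label sets, this holds uniformly over all distributions once the unlabeled sample is much larger than the labeled one (Corollary~\ref{cor:unlabeled}).
\item Zrnic and Cand\`es expected insensitivity to single data points to be sufficient for their guarantee. For cross-prediction itself, even sensitivity $O(n^{-1/2})$ is insufficient (Section~\ref{sec:cov}). For our estimator, sensitivity $o(1)$ suffices.
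\item For Gaussian features of arbitrary dimension, and more generally under a log-Sobolev inequality, mild smoothness of the regression function removes every condition on the learner (Corollary~\ref{cor:lsi}). The required order of smoothness is sharp, and the restriction on memorization cannot be dropped (Theorem~\ref{thm:lower}).
\end{itemize}
The proof rests on a link between accuracy and independence of the folds. The part of a model's randomness that correlates the folds comes from the positions of the training features. Unlabeled data make this part removable, and removing it improves prediction. Consequently, the \emph{most accurate} non-memorizing learner has no cross-fold correlation, even when it is far from concentrated.

\section{Problem setup}

We observe $n$ i.i.d.\ labeled points $Z_i=(X_i,Y_i)\sim P$ in a product $\cX\times\cY$ of standard Borel spaces, and $N$ independent unlabeled points from the feature distribution $\mu$. We first treat $\mu$ as known, which is the limit $N=\infty$, and return to finite $N$ in Corollary~\ref{cor:unlabeled}. The target is
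\[
\theta^*=\E_P[\psi(X,Y)]
\]
for a given score $\psi:\cX\times\cY\to[0,1]$. The mean outcome corresponds to $\psi(x,y)=y$; gradients of loss functions appear in Section~\ref{sec:mest}. We write $f_P(x)=\E_P[\psi(Z)\mid X=x]$ and $\mu f=\int f\,d\mu$.

Fix a probability measure $\nu$ on $\cY$ and put $\lambda=\mu\otimes\nu$. Let $\cP_\kappa$ be the set of distributions with feature marginal $\mu$ and density $h=dP/d\lambda\le\kappa$. If $\cY$ has at most $\kappa$ elements and $\nu$ is uniform, then $\cP_\kappa$ contains every distribution with marginal $\mu$, including those with noiseless labels.

A \emph{learner} $\A$ is a measurable map from $m$ labeled points and an independent random seed to a function $f:\cX\to[0,1]$. We assume $1\le m\le\rho n$ for a fixed $\rho<1$. The models in $K$-fold cross-prediction have $\rho=1-1/K$. The test error of $\A$ is
\[
R(P)=\E\big[\Var\big(\psi(Z)-f(X)\mid f\big)\big],
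\]
where $Z=(X,Y)\sim P$ is independent of $f$. Under the stability assumption of \cite{zc}, $R(P)$ agrees asymptotically with the variance $\bar\sigma_\Delta^2$ in their central limit theorem. Everything except $\kappa$ and $\rho$ may change with $n$.

\subsection{Related work}

\textbf{Prediction-powered and semi-supervised inference.} The oracle variance is known to be attainable with a pre-trained model \cite{ppi} and with cross-fitted models that converge to a possibly misspecified limit \cite{zc,zb,chern}. When the limit is $f_P$, it is the semiparametric efficiency bound \cite{zbc,xws,leekim}. We require no limit to exist.

\textbf{Cross-fitting with unstable models.} Central limit theorems for cross-validation with the usual variance \cite{bayle,az} require one training point to have influence $o(n^{-1/2})$ in $L^2$. The closest works to ours study what happens beyond this range. Jiang et al.\ \cite{jiang} compute the cross-fit covariance of a treatment effect estimator in linear and logistic models with Gaussian features. Pintelas \cite{pintelas} computes the variance inflation of cross-validation for ridge regression and other convex fits, and shows that its worst case over learners has order $K$. Fava \cite{fava} proves normality under a locality condition and estimates the cross-fold correlation. These works quantify the correlation for a given estimator; we show that another estimator avoids it. Sequential fitting \cite{lvdl} also avoids it, but its variance reflects the errors of models trained on every smaller sample size.

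\textbf{Stability and memorization.} Uniform stability is due to Bousquet and Elisseeff \cite{be}. Stability is hard to test \cite{kimbarber}, so it matters that our coverage guarantee does not depend on it. We use the stabilizing effect of bagging \cite{sbw} throughout. Our lower bound resembles Feldman's model of memorizing small subpopulations \cite{feldman}. A different tension between isoperimetry, Lipschitz functions and memorization appears in \cite{bubeck}.

\textbf{Techniques.} The coherence property of Section~\ref{sec:coherent} is the martingale property of Bayesian predictions \cite{berti,fong}. Lemma~\ref{lem:post} is a version of the pinning argument of \cite{montanari,rt}. The normal approximation follows the Malliavin--Stein method for Poisson processes \cite{pstu} and the mixed normal limit theorems for Skorohod integrals in \cite{nn}.

\section{Removing the cross-fold covariance}

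This section explains the obstacle and outlines the construction. The formal proofs do not rely on it.

\subsection{The cross-fold covariance}
\label{sec:cov}

Consider leave-one-out cross-prediction with a deterministic symmetric learner,
\begin{equation}\label{eq:loo}
\hat\theta^+=\frac1n\sum_{i=1}^n\big(\mu f^{(i)}+\psi(Z_i)-f^{(i)}(X_i)\big),
\end{equation}
where $f^{(i)}$ is trained without $Z_i$. Let $\Delta_{12}$ be the change in the centered prediction $f(X_1)-\mu f$ when $Z_2$ is added to $Z_3,\dots,Z_n$, and define $\Delta_{21}$ symmetrically. A known identity \cite{kumar,pintelas} gives
\begin{equation}\label{eq:cross}
n\Var(\hat\theta^+)=R(P)+(n-1)\,\E[\Delta_{12}\Delta_{21}].
\end{equation}
Influences of order $n^{-1/2}$ can therefore change the variance by a constant factor.

The same happens with a fixed number of folds. Let $X$ be a uniform sign, let $\psi\equiv1/2$, and let the learner return $f(x)=\frac12+\frac x2\sin(m^{-1/2}\sum_kX_k)$. Replacing one point moves no prediction by more than $m^{-1/2}$. With two folds, however, $\sqrt n(\hat\theta^+-\theta^*)$ converges in distribution to $-(\zeta_1\sin\zeta_2+\zeta_2\sin\zeta_1)/\sqrt8$, for independent standard normals $\zeta_1,\zeta_2$. The variance of this limit exceeds the limiting test error $(1-e^{-2})/8$ by $1/(4e)$, or about $85\%$.

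\subsection{Coherent predictions}
\label{sec:coherent}

Suppose that $\psi=Y$ is binary, $P$ is drawn from a prior, and the learner returns the posterior mean $p$ of $f_P$. If $\Sigma$ is the posterior covariance of $f_P$, a new point $(x',y')$ changes $p(x)$ by
\[
\Sigma(x,x')\,\frac{y'-p(x')}{p(x')(1-p(x'))}.
\]
This update is \emph{coherent}: it averages to zero over the label, so a feature alone teaches the learner nothing. In \eqref{eq:cross}, each influence contributes one factor of $\Sigma$, and the product of the two residuals contributes a third. The improvement in prediction from one label is quadratic in $\Sigma$, and it is $O(1/n)$ at most sample sizes. The cubic term should thus be negligible, unless $\Sigma(x,x')$ is of constant size on a $1/n$ share of pairs. That exception is memorization.

\subsection{The estimator}

The posterior mean may memorize even when $\A$ does not. We therefore proceed in three steps.
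\begin{enumerate}
\item Given a prior, take a learner whose average test error is nearly minimal among non-memorizing learners.
\item Show that it is nearly coherent. Otherwise, subtracting its response to the training features would give a more accurate learner that still does not memorize. Deduce that \eqref{eq:loo} with this learner is approximately normal and has the oracle variance, for most $P$ under the prior.
\item Use the minimax theorem to pass from all priors to all distributions.
\end{enumerate}
The resulting rule is determined by $\mu,\nu,\psi$ and $\A$ before any labels are seen.

\section{Inference for the mean}

Let $f$ be the output of $\A$ on $m$ i.i.d.\ points from $P$. Let $f'$ be its output, with the same seed, after a uniformly chosen training point is replaced by an independent copy.

\begin{assumption}\label{ass:mem}
We call the learner $\varepsilon$-non-memorizing at $P$ if
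\[
\Pr\Big(\mu\{x:|f(x)-f'(x)|>\varepsilon\}>\frac\varepsilon n\Big)\le\varepsilon.
\]
\end{assumption}

The condition weakens as $\varepsilon$ grows. It allows a model to interpolate its training data, and it allows independent training runs to disagree substantially everywhere. Define the benchmark
\[
V_\varepsilon(P)=\begin{cases}\min\{R(P),\Var_P(\psi)\}&\text{if $\A$ is $\varepsilon$-non-memorizing at $P$,}\\ \Var_P(\psi)&\text{otherwise.}\end{cases}
\]
For random vectors $U,U'$, let $d_{\mathrm{BL}}(U,U')$ be the supremum of $|\E\varphi(U)-\E\varphi(U')|$ over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. The letter $\zeta$ denotes an independent standard normal variable.

\begin{theorem}[Oracle variance without concentration]\label{thm:main}
For every $\kappa\ge1$, $\rho<1$ and $c\in(0,1)$ there are $\varepsilon>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $(\mu,\nu,\psi)$ and every learner with $m\le\rho n$, there are possibly randomized statistics $\hat\theta$ and $\hat\sigma\ge0$ of the $n$ labeled points such that, for all $P\in\cP_\kappa$,
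\begin{enumerate}
\item[(i)] $\E_P[\hat\theta]=\theta^*$;
\item[(ii)] $d_{\mathrm{BL}}\big((\sqrt n(\hat\theta-\theta^*),\hat\sigma),\,(\hat\sigma\zeta,\hat\sigma)\big)\le c$;
\item[(iii)] $n\Var_P(\hat\theta)\le V_\varepsilon(P)+c$ and $\E_P[\hat\sigma^2]\le V_\varepsilon(P)+c$.
\end{enumerate}
\end{theorem}

Part (ii) is a central limit theorem in which the standard error may remain random. Since $\varepsilon$ and $n_0$ depend only on $(\kappa,\rho,c)$, the theorem also has a sequential form: for any $\varepsilon_n\to0$, however slow, (i)--(iii) hold with $\varepsilon=\varepsilon_n$ and some $c=c_n\to0$.

\begin{cor}[Inference for the mean]\label{cor:ci}
In the setting of Theorem~\ref{thm:main}, let $z=z_{1-\alpha/2}$ be the standard normal quantile and
\[
\mathcal C_\alpha=\Big[\hat\theta\pm\frac{z\hat\sigma+\sqrt c}{\sqrt n}\Big].
\]
For all $P\in\cP_\kappa$, this interval contains $\theta^*$ with probability at least $1-\alpha-(1+z)\sqrt c$, and its expected half-width is at most $\big(z\sqrt{V_\varepsilon(P)+c}+\sqrt c\big)/\sqrt n$.
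\end{cor}

For coverage, apply (ii) to $\varphi(w,\sigma)=\min\{1,(|w|-z\sigma)_+/\sqrt c\}$, whose Lipschitz constant is at most $(1+z)/\sqrt c$. The width bound follows from (iii).

With finitely many label values, the unlabeled sample can replace knowledge of $\mu$.

\begin{cor}[Finite unlabeled sample]\label{cor:unlabeled}
Suppose that $|\cY|\le\kappa$, $N/n\to\infty$ and $\varepsilon_n\to0$. There are statistics of the labeled and unlabeled data, not depending on $\mu$, that satisfy (i)--(iii) with $\varepsilon=\varepsilon_n$ and some $c_n\to0$, for every distribution $P$ on $\cX\times\cY$.
\end{cor}

\subsection{Example: learners with small influence}

If $\sup_x|f(x)-f'(x)|\le\varepsilon_n$ always holds, Assumption~\ref{ass:mem} holds at every $P$. Thus uniform stability at any rate yields the oracle variance. More generally, by Markov's inequality, it is enough that
\[
n\,\E|f(X)-f'(X)|^r\to0\quad\text{for some fixed } r>0.
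\]
The case $r=2$ is the usual condition under which the last term of \eqref{eq:cross} vanishes. Any $r>2$ admits influences of the critical order $n^{-1/2}$.

\subsection{Example: high-dimensional features}

Let $\mu$ have a smooth positive density on $\R^d$, and write $\mathcal E(f)=\int|\nabla f|^2d\mu$. Suppose that $\mu$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\mu(f^2)\le2\mathcal E(f)$, as the standard Gaussian does in every dimension. Then memorization can be smoothed away.

\begin{cor}[Arbitrary learners]\label{cor:lsi}
Let $\mu$ be as above, with $d=d_n$ arbitrary, and let $E_n=o(\log n)$. For every learner with $m\le\rho n$, there are statistics satisfying (i) and (ii) on $\cP_\kappa$ with $c_n\to0$, and
\[
\max\big\{n\Var_P(\hat\theta),\,\E_P[\hat\sigma^2]\big\}\le R(P)+c_n
\]
for every $P\in\cP_\kappa$ such that either $\mathcal E(f_P)\le E_n$ or $\E[\mathcal E(f)]\le E_n$.
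\end{cor}

The first alternative places no condition on the learner. With Gaussian features and binary labels, it covers logistic models with bounded coefficient norm, multi-index models and neural networks with bounded Lipschitz constant, and any other Lipschitz regression function. Consistent learning is generally impossible in such classes when $d$ is comparable to $n$. Nevertheless, whatever test error is achievable from $\rho n$ labels is also achievable as the normalized variance for the mean.

\section{Inference for general M-estimation}
\label{sec:mest}

Now let $\theta^*\in\R^d$, with $d$ fixed, solve $\E[\nabla\ell_{\theta^*}(X,Y)]=0$, and suppose that the coordinates of the gradient lie in a known bounded interval. Following \cite{zc}, we invert tests of a zero gradient. For each $\theta$ and coordinate $k$, apply Corollary~\ref{cor:ci}, after an affine rescaling, to the score $\partial_k\ell_\theta$. If $f$ predicts the label, use $x\mapsto\partial_k\ell_\theta(x,f(x))$ as the learner's output. Let $\mathcal C_{\theta,k}$ be the resulting interval at error level $\alpha/d$, with $c=c_n\to0$.

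\begin{cor}[Inference for M-estimands]
The set $\{\theta:0\in\mathcal C_{\theta,k}\text{ for all }k\}$ contains $\theta^*$ with probability at least $1-\alpha-o(1)$, uniformly over $\cP_\kappa$.
\end{cor}

This is a union bound at $\theta=\theta^*$. When the gradient is uniformly Lipschitz in the label, as in logistic regression on bounded regressors, the predicted scores inherit Assumption~\ref{ass:mem} up to a constant factor in $\varepsilon$. The width of $\mathcal C_{\theta,k}$ is then governed by $\E[\Var(\partial_k\ell_\theta(X,Y)-\partial_k\ell_\theta(X,f(X))\mid f)]$, as it would be for a pre-trained model.

\section{The cost of memorization}

The next result shows that Assumption~\ref{ass:mem} cannot be removed from Theorem~\ref{thm:main}, and that $o(\log n)$ cannot be replaced by $O(\log n)$ in Corollary~\ref{cor:lsi}.

\begin{theorem}[Memorization has an unavoidable cost]\label{thm:lower}
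Fix an integer $K\ge3$ and $\delta\in(0,1)$. Let $n\to\infty$ through multiples of $K$, with $d=n/K$, $m=n-n/K$, $\mu=\mathcal N(0,I_d)$ and $\psi=Y\in\{0,1\}$. There are a family of distributions and a learner, with all regression functions and fitted models $(\sqrt{\log n}/\delta)$-Lipschitz, such that
\[
\limsup_n\,\sup_PR(P)\le\frac{\delta+e^{-(1-\delta)(K-1)}}4,
\qquad
\liminf_n\,\inf_{\hat\theta}\sup_P\,n\E_P(\hat\theta-\theta^*)^2\ge\frac{(1-\delta)^2Ke^{-K}}4.
\]
The infimum is over all estimators, which may know $\mu$ and the family.
\end{theorem}

As $\delta\to0$, the ratio of the two bounds tends to $K/e$, which is about $3.7$ for ten folds.

Our results have limits. Theorem~\ref{thm:main} establishes what is statistically possible; its proof gives neither an efficient algorithm nor explicit values of $\varepsilon$ and $n_0$. Its error is additive, so it does not give relative efficiency when $R(P)\to0$. It assumes bounded scores and a fixed $\kappa$. Finally, Theorem~\ref{thm:lower} shows that some memorizing learners incur a cost, not that all do.

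\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} (oracle variance without concentration)}

We first reduce the theorem to a statement about priors. Lemmas~\ref{lem:diffuse}--\ref{lem:opt} then construct nearly optimal non-memorizing predictors. Lemma~\ref{lem:coh} shows that they are nearly coherent, Lemmas~\ref{lem:trace}--\ref{lem:clt} deduce a central limit theorem, and Lemma~\ref{lem:compare} compares them with $\A$.

\paragraph{Reduction to a prior.}
Restrict $(\hat\theta,\hat\sigma)$ to the grid of multiples of $1/n$ in $[-1,2]\times[0,1]$. A randomized rule is then a finite list of nonnegative elements of $L^\infty(\lambda^n)$ summing to one. The rules that are unbiased on $\cP_\kappa$ form a convex, weak-$*$ compact set, which contains the randomly rounded sample mean. Define the loss of such a rule at $P$ as the distance in (ii) plus
\[
\big(n\E_P(\hat\theta-\theta^*)^2-V_\varepsilon(P)\big)_++\big(\E_P\hat\sigma^2-V_\varepsilon(P)\big)_+.
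\]
This is a convex continuous function of the finitely many output probabilities, hence of the rule. Suppose that every finitely supported prior admits a rule with average loss at most $c$. By the minimax theorem, every finite set of distributions then admits a rule with maximal loss at most $c$. By compactness, one rule has loss at most $c$ on all of $\cP_\kappa$.

Thus, if the theorem fails for some $(\kappa,\rho,c)$, then along an infinite sequence of $n$ there are $\varepsilon_n\to0$, problem instances and finitely supported priors $\Pi_n$ under which every unbiased rule has average loss greater than $c$. We fix such a sequence and construct a rule that contradicts this.

\paragraph{Notation.}
All limits in $n$, including convergence in probability, are taken along a fixed free ultrafilter, so that bounded sequences converge. We write $\lim$ for this limit and suppress the index $n$. Constants $C$ do not depend on $n$. For quantities with a second index $i$, the notation $o_i(1)$ means that $\lim_{i\to\infty}\lim$ is zero. The norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$ are those of $L^2(\mu)$.

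Draw $P\sim\Pi_n$. Given $P$, let labeled points arrive as a Poisson process with intensity $nP$ per unit time, and let $\eta_s$ be the multiset of points that have arrived by time $s$. Let $Z,Z'$ be further independent draws from $P$. We write $z=(x,y)$, $z'=(x',y')$, and $D_zF(\eta)=F(\eta+z)-F(\eta)$. Expectations include the draw of $P$ unless conditioning is shown.

We use the following facts conditionally on $P$; see \cite[Theorems 4.1, 4.4 and 18.6]{lp}.

\begin{fact}
Let $\eta$ be a Poisson process with finite intensity measure $\Lambda$. Mecke's formula states that $\E\sum_{z\in\eta}\Phi(z,\eta-z)=\int\E\Phi(z,\eta)\Lambda(dz)$ for nonnegative or integrable $\Phi$, and likewise for sums over ordered pairs of distinct points. For square-integrable $F$, the Fock expansion states that
\begin{equation}\label{eq:fock}
\E F(\eta)^2=\sum_{k\ge0}a_k,\qquad a_k=\frac1{k!}\int\big(\E D_{z_1}\cdots D_{z_k}F(\eta)\big)^2d\Lambda^k.
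\end{equation}
\end{fact}

We call $a_k$ the weights of $F$, and record three consequences. First, applying \eqref{eq:fock} to differences of $F$ gives
\begin{equation}\label{eq:weights}
\int\E(D_zF)^2d\Lambda=\sum_kka_k,\qquad\int\E(D_zD_{z'}F)^2d\Lambda^2=\sum_kk(k-1)a_k.
\end{equation}
Second, let $U_\tau F(\eta)$ be the mean of $F$ after deleting each point of $\eta$ with probability $\tau$ and adding an independent Poisson process of intensity $\tau\Lambda$. This operation preserves the law of $\eta$, and $D_zU_\tau F=(1-\tau)U_\tau D_zF$. The weights of $U_\tau F$ and $F-U_\tau F$ are therefore $(1-\tau)^{2k}a_k$ and $(1-(1-\tau)^k)^2a_k$. The term $k=1$ of \eqref{eq:fock} for the added process, followed by Jensen's inequality, gives the pointwise bound
\begin{equation}\label{eq:mehler}
\tau\int(D_zU_\tau F)^2d\Lambda\le U_\tau(F^2).
\end{equation}
The operator $U_\tau$ depends on $P$ and is used only in the analysis. Third, for bounded $u(z;\eta)$ with $\int u\,d\Lambda=0$, put $I(u)=\sum_{z\in\eta}u(z;\eta-z)$. For bounded $F$, Mecke's formula gives
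\begin{equation}\label{eq:dual}
\E[F\,I(u)]=\E\int u(z)D_zF\,d\Lambda,\qquad
\E I(u)^2=\E\int u^2d\Lambda+\E\int D_{z'}u(z)\,D_zu(z')\,d\Lambda^2.
\end{equation}

\paragraph{Non-memorizing predictors.}
Call a sequence of random functions $F$ on $\cX$ \emph{diffuse} if $n\mu\{|F|>a\}\to0$ in probability for every $a>0$. This property is preserved by sums, constant multiples and pointwise domination. If $F$ is bounded and diffuse, then $\E\|F\|^2\to0$.

A \emph{predictor} is a sequence of measurable functions $g(x;\eta)$. It may depend on $\Pi_n$, but not on $P$. Let $\cS_t$ be the linear space of uniformly bounded predictors for which $D_Zg(\eta_t)$ is diffuse. It contains the constants and is closed under clipping. Put
\[
\cL_t(g)=\lim\E\|f_P-g(\eta_t)\|^2,\qquad r(t)=\inf_{g\in\cS_t}\cL_t(g).
\]
We also consider functions $H(x)$ of the points up to time $t$ together with their arrival times. We call $H$ a \emph{perturbation} if it does not depend on $P$, $\E\|H\|^2\le C$, and the change in $H$ from adding $Z'$ at a uniform time in $[0,t]$ is diffuse.

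\begin{lemma}\label{lem:diffuse}
If $F$ is bounded and diffuse, then so is $\E[F\mid\mathcal G]$, for any sequence of $\sigma$-fields $\mathcal G$. If $H$ is a bounded perturbation, then $\E[H\mid\eta_t]\in\cS_t$.
\end{lemma}

\begin{proof}
Assume $|F|\le1$ and fix $a,b>0$. The event $E=\{n\mu\{|F|>a\}\le b\}$ has probability tending to one, and
\[
|\E[F\mid\mathcal G]|\le a+\Pr(E^c\mid\mathcal G)+\E[\mathbf 1_E\mathbf 1\{|F|>a\}\mid\mathcal G].
\]
The last function has $\mu$-integral at most $b/n$. Hence $n\mu\{|\E[F\mid\mathcal G]|>3a\}\le b/a$ with probability tending to one, and $b$ is arbitrary. For the second claim, the arrival times are i.i.d.\ uniform given $(\eta_t,P)$. Thus $D_{Z'}\E[H\mid\eta_t]$ is a conditional expectation of the change in $H$.
\end{proof}

For $G\in\cS_{s_0}$ and $s>s_0$, define the bagged predictor $G^s(\eta)$ as the mean of $G$ over subsets that keep each point of $\eta$ independently with probability $q=s_0/s$. Then $G^s(\eta_s)=\E[G(\eta_{s_0})\mid\eta_s,P]$. By Lemma~\ref{lem:diffuse}, $D_ZG^s(\eta_s)$ is diffuse, even if $s$ depends on $n$. Jensen's inequality shows that $r$ is nonincreasing.

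\begin{lemma}\label{lem:bag}
Fix $0<s_0<s_1\le t$ and a $[0,1]$-valued $G\in\cS_{s_0}$. Let $s\in[s_1,t]$ possibly depend on $n$.
\begin{enumerate}
\item[(a)] $n\E\|D_ZG^t(\eta_t)\|^2\le\E\|G(\eta_{s_0})-G^t(\eta_t)\|^2/(t-s_0)$.
\item[(b)] $n\E\|D_ZG^s(\eta_s)-D_ZG^t(\eta_t)\|^2\to0$ as $s\uparrow t$, uniformly in $n$.
\item[(c)] The quantities $n\E\|D_ZF(\eta_s)\|^2$ and $n^2\E\|D_ZD_{Z'}F(\eta_s)\|^2$ are at most $C$ for $F=G^s$, and at most $C\tau^2$ for $F=G^s-U_\tau G^s$.
\item[(d)] The function $S(x)=n\E[(D_ZD_{Z'}G^s(x;\eta_s))^2\mid\eta_s,Z']$ is diffuse.
\end{enumerate}
Parts (b)--(d) extend to finite convex combinations of bagged predictors.
\end{lemma}

\begin{proof}
Let $a_k$ be the weights of $G(x;\eta_{s_0})$, averaged over $x$ and $P$, so that $\sum a_k\le1$. Since $D_z(G^s)=q(D_zG)^s$, the weights of $G^s$ are $q^ka_k$. Part (a) follows from \eqref{eq:weights} and $kq^k(1-q)\le1-q^k$. Part (c) follows because $k^4q^k$ is bounded.

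For (b), let $M_s=(s/s_0)D_ZG^s(\eta_s)$. Then $M_t=\E[M_s\mid\eta_t,Z,P]$, so $\E\|M_s-M_t\|^2=\E\|M_s\|^2-\E\|M_t\|^2$. Moreover, $s_0n\E\|M_s\|^2=\sum_kkq^{k-1}a_k$ is bounded and Lipschitz in $s$, uniformly in $n$.

For (d), write $G^s=U_\tau G^s+(G^s-U_\tau G^s)$, which gives $S\le2S_1+2S_2$ with the obvious meaning. Applying \eqref{eq:mehler} to $D_{Z'}G^s$ yields
\[
S_1\le(\tau s)^{-1}\E\big[U_\tau\big((D_{Z'}G^s)^2\big)\mid\eta_s,Z'\big],
\]
which is diffuse by Lemma~\ref{lem:diffuse}. By (c), $n\E[\mu S_2]\le C\tau^2$. Apply Markov's inequality to $S_2$ and let $\tau\to0$. The last assertion follows from convexity of the square.
\end{proof}

Let $p(z;\eta)$ and $\Sigma(z,z';\eta)$ be the posterior mean and covariance of the density $h$, under the posterior proportional to $\Pi_n(P)\prod_{z\in\eta}h(z)$. Where this is undefined, use the prior. We choose versions with $p\le\kappa$ and $\int p(x,y)\nu(dy)=1$. Given $\eta_s$, the point $Z$ has density $p(\cdot\,;\eta_s)$. Given $(\eta_s,Z')$, it has density $p(\cdot\,;\eta_s+Z')$. Below, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm on $L^2(\lambda)$.

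\begin{lemma}\label{lem:post}
Every fixed nondegenerate time interval contains a time $s=s_n$, which we call regular, such that
\[
n\E\int(D_{Z'}p(\eta_s))^2d\lambda\le C\quad\text{and}\quad n\E\|\Sigma(\eta_s)\|_\HS^2\le C.
\]
\end{lemma}

\begin{proof}
The function $J(s)=\E\int p(\eta_s)^2d\lambda$ takes values in $[0,\kappa]$. Because $\E[p(\eta_s+Z')\mid\eta_s]=p(\eta_s)$,
\[
J'(s)=n\E\int D_{Z'}(p^2)\,d\lambda=n\E\int(D_{Z'}p)^2d\lambda.
\]
The mean value theorem gives the first bound. Bayes' rule gives $\Sigma(z,z')=p(z')D_{z'}p(z)$, so $n\E\|\Sigma\|_\HS^2\le\kappa J'(s)$.
\end{proof}

From now on, fix $t\in(\rho,1)$ with $1/t-1<c$ at which the monotone function $r$ is differentiable. For a random kernel $Q(x,z')$, define
\[
\|Q\|_1=\E\|Q(\cdot,Z)\|,\qquad\|Q\|_2=\big(\E\|Q(\cdot,Z)\|^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:opt}
There are positive numbers $\omega_i\to0$ and predictors $g_i$ with the following properties. Each $g_i$ is a finite convex combination of predictors $G^t$, where each $G$ is $[0,1]$-valued and belongs to some $\cS_{s_0}$ with $s_0<t$. Put
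\[
e_i=f_P-g_i(\eta_t),\qquad A_i(x,z')=\sqrt n\,D_{z'}g_i(x;\eta_t).
\]
\begin{enumerate}
\item[(a)] $\sup_i\lim\|A_i\|_2<\infty$, and $\lim\|A_i-A_j\|_2\le\omega_i$ for $j\ge i$.
\item[(b)] $|\lim\E\ip{e_i}H|\le\omega_i(\lim\E\|H\|^2)^{1/2}$ for every perturbation $H$.
\item[(c)] $\lim\E\ip{e_i}{G(\eta_{s_0})}^2\le\omega_i^2$ for every $s_0<t$ and every $[0,1]$-valued $G\in\cS_{s_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s_j\uparrow t$ and $G_j\in\cS_{s_j}$ with $\cL_{s_j}(G_j)\le r(s_j)+(t-s_j)$. By clipping, we may assume that $G_j$ is $[0,1]$-valued. Then $\cL_t(G_j^t)\to r(t)$. Lemma~\ref{lem:bag}(a) and Pythagoras' theorem give
\[
\lim n\E\|D_ZG_j^t\|^2\le\frac{\cL_{s_j}(G_j)-\cL_t(G_j^t)}{t-s_j}\le\frac{r(s_j)-r(t)}{t-s_j}+1,
\]
which is bounded in $j$. The left side is the square of a Hilbert seminorm on the span of the $G_j^t$. In the associated Hilbert space, a subsequence converges weakly. By Mazur's lemma, there are convex combinations $g_i$ of $\{G_j^t:j\ge i\}$ that form a Cauchy sequence. By convexity, $\cL_t(g_i)\to r(t)$. Choose $\omega_i\to0$ so that (a) holds and $\cL_t(g_i)\le r(t)+\omega_i^2$.

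For $M\in\cS_t$ we have $\cL_t(g_i+aM)\ge r(t)$ for every real $a$. Optimizing over $a$ proves (b) with $M$ in place of $H$. For a bounded perturbation, apply this to $M=\E[H\mid\eta_t]$. For a general one, clip $H$ to $[-b,b]$. Since $|e_i|\le1$, this changes $\E\ip{e_i}H$ by at most $\E\|H\|^2/b$, and we let $b\to\infty$.

For (c), choose a regular $s\in(s_0,t)$ and put $\bar f(x)=\int\psi(x,y)p(x,y;\eta_s)\nu(dy)$. Let $\Phi=\ip{e_i}G$ and $\hat\Phi=\ip{\bar f-g_i}G$. Given all arrivals up to time $s$, the function $G$ is known and $h$ has mean $p$ and covariance $\Sigma$. Hence $\E(\Phi-\hat\Phi)^2\le\E\|\Sigma(\eta_s)\|_\HS\to0$. Adding a point changes each of $\bar f$, $g_i$ and $G$ by a function whose norm tends to zero in probability. So the change in $\hat\Phi$ tends to zero in probability, and $H=\hat\Phi G$ is a perturbation. Part (b) gives $\lim\E\Phi^2\le\omega_i(\lim\E\Phi^2)^{1/2}$.
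\end{proof}

\paragraph{A truncated influence kernel.}
Fix $i$. For $s$ close to $t$, let $g^s$ be the convex combination defining $g_i$ with each $G^t$ replaced by $G^s$. By Lemma~\ref{lem:bag}(b), we can choose $\delta>0$ and a regular $s\in[t-2\delta,t-\delta]$, where $t-2\delta$ exceeds all the times $s_0$ used in $g_i$, such that
\begin{equation}\label{eq:A}
A(x,z')=\sqrt n\,D_{z'}g^s(x;\eta_s)\quad\text{satisfies}\quad\lim\|A-A_j\|_2\le2\omega_i\quad\text{for all }j\ge i.
\end{equation}
Since $D_Zg^s$ is diffuse, there is $\gamma=\gamma_n\to0$ with $n\mu\{|D_Zg^s|>\gamma\}\to0$ in probability. Let $A^\gamma$ be $A$ clipped to $[-\gamma\sqrt n,\gamma\sqrt n]$. Because $|D_Zg^s|\le1$, the variable $\|(A-A^\gamma)(\cdot,Z)\|$ tends to zero in probability. It is bounded in $L^2$, so $\|A-A^\gamma\|_1\to0$.

For $L\ge1$, define $B(\cdot,z')=\chi(z')A^\gamma(\cdot,z')$, where $\chi(z')=L/\max\{L,\|A^\gamma(\cdot,z')\|\}$. The variable $\|A(\cdot,Z)\|$ is bounded in $L^2$, so it converges in distribution along the ultrafilter to some $\xi$ with $\E\xi^2<\infty$. We have $L\lim\|A-B\|_1\le L\,\E(\xi-L)_+$, which tends to zero as $L\to\infty$. Fix $L$ so that
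\begin{equation}\label{eq:B}
|B|\le\min\{|A|,\gamma\sqrt n\},\qquad\|B(\cdot,z')\|\le L,\qquad L\lim\|A-B\|_1\le\omega_i^2.
\end{equation}
The objects $\delta,s,\gamma,L,A,B$ depend on $i$. For an $\eta_s$-measurable kernel $Q$, define its average over the label by
\[
\bar Q(x,z')=\bar Q(x,x')=\int Q(x,(x',y'))\,p(x',y';\eta_s)\,\nu(dy').
\]
Thus $\bar Q(\cdot,Z)=\E[Q(\cdot,Z)\mid\eta_s,X]$, and the map $Q\mapsto\bar Q$ contracts both kernel norms.

\begin{lemma}[Coherence]\label{lem:coh}
$\lim\|\bar B\|_2\le3\omega_i$.
\end{lemma}

\begin{proof}
Define
\[
H(x)=\frac1{\sqrt n}\Big(\sum_{z'\in\eta_t-\eta_s}\bar B(x,x')-(t-s)n\int\bar B(x,x')\mu(dx')\Big).
\]
Because $\mu$ is known, $H$ does not depend on $P$. Also, $\E[H\mid\eta_s,P]=0$ and $\E\|H\|^2\le L^2$. We claim that $H$ is a perturbation.

If $Z'$ is added after time $s$, then $H$ changes by at most $\gamma$. Suppose that it is added before time $s$, and use the superscript $+$ for evaluation at $\eta_s+Z'$. Given $(\eta_s,Z',P)$, the difference $H^+(x)-H(x)$ is a compensated Poisson sum with jumps at most $2\gamma$ and variance at most
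\[
v(x)=\int(\bar B^+-\bar B)^2(x,x')\,\mu(dx').
\]
Its fourth moment is at most $3v(x)^2+4\gamma^2v(x)$. For $a,b>0$ it follows that
\[
\E\big[n\mu\{|H^+-H|>a\}\mid\eta_s,Z',P\big]\le n\mu\{v>b\}+a^{-4}(3b+4\gamma^2)\,n\,\mu v.
\]
It therefore suffices to show that $v$ is diffuse and $n\E[\mu v]\le C$.

Let $\Delta=A^+-A$. Clipping is $1$-Lipschitz, so $|A^{\gamma+}-A^\gamma|\le|\Delta|$. If $\chi^+\le\chi$, write $B^+-B=\chi^+(A^{\gamma+}-A^\gamma)-(1-\chi^+/\chi)B$ and note that $1-\chi^+/\chi\le\|\Delta(\cdot,z')\|/L$. The other case is symmetric. As $L\ge1$,
\[
|B^+-B|(x,z')\le|\Delta(x,z')|+(|B|+|B^+|)(x,z')\,\|\Delta(\cdot,z')\|.
\]
Now $\bar B^+-\bar B=\int(B^+-B)p^+d\nu+\int B(p^+-p)\,d\nu$. Jensen's inequality gives
\begin{equation}\label{eq:v}
v(x)\le4S(x)+8\int\big(B^2+(B^+)^2\big)(x,z')\,\vartheta(z')\,\lambda(dz'),
\end{equation}
where
\[
S(x)=\int\Delta(x,z')^2p^+(z')\lambda(dz'),\qquad\vartheta(z')=\|\Delta(\cdot,z')\|^2p^+(z')+(p^+-p)^2(z').
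\]
The function $S$ is the one in Lemma~\ref{lem:bag}(d). It is diffuse, and $n\E[\mu S]\le C$ by Lemma~\ref{lem:bag}(c). Since $s$ is regular, $n\E\int\vartheta\,d\lambda\le C$ as well. The last term in \eqref{eq:v} is at most $16\gamma^2n\int\vartheta\,d\lambda$ for every $x$, which tends to zero in probability. Its $\mu$-integral is at most $16L^2\int\vartheta\,d\lambda$. This proves the claim.

We have $\E\ip{f_P}H=0$, and Mecke's formula gives $\E\ip{g_j}H=(t-s)\E\ip{A_j(\cdot,Z)}{\bar B(\cdot,Z)}$. Since $t-s\ge\delta$, Lemma~\ref{lem:opt}(b) shows that $\lim\E\ip{A_j(\cdot,Z)}{\bar B(\cdot,Z)}\to0$ as $j\to\infty$ with $i$ fixed. On the other hand,
\[
\|\bar B\|_2^2=\E\ip{B(\cdot,Z)}{\bar B(\cdot,Z)}\le\E\ip{A_j(\cdot,Z)}{\bar B(\cdot,Z)}+\|A-A_j\|_2\|\bar B\|_2+L\|A-B\|_1.
\]
By \eqref{eq:A} and \eqref{eq:B}, the number $w=\lim\|\bar B\|_2$ satisfies $w^2\le2\omega_iw+\omega_i^2$. Hence $w\le3\omega_i$.
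\end{proof}

\paragraph{The cross term.}
For kernels $Q,Q'$, define the random quantities
\begin{gather*}
\Gamma(Q,Q')=\iint Q(x,z')Q'(x',z)P(dz)P(dz'),\qquad\row_Q(x)=\Big(\int Q(x,z')^2P(dz')\Big)^{1/2},\\
\op(Q)=\sup_{|v|\le1}\Big\|\int Q(\cdot,z)v(z)P(dz)\Big\|.
\end{gather*}
The form $\Gamma$ is symmetric, and $\E|\Gamma(Q,Q')|\le\|Q\|_2\|Q'\|_2$. Also, $\E\,\op(Q)\le\|Q\|_1$.

Let $A_{i,\tau}(x,z')=\sqrt nD_{z'}U_\tau g_i(x;\eta_t)$ and $\beta(\tau)=\limsup_i\lim\|A_i-A_{i,\tau}\|_2$. The map $F\mapsto F-U_\tau F$ reduces all weights. Comparing $g_i$ with a fixed $g_k$ and using Lemma~\ref{lem:bag}(c) therefore gives $\beta(\tau)\le\omega_k+C_k\tau$ for every $k$. So $\beta(\tau)\to0$ as $\tau\to0$. By \eqref{eq:mehler}, $\row_{A_{i,\tau}}\le b_\tau:=(\tau t)^{-1/2}$. Consequently, if $Q'=A_i$ or $|Q'|\le|A|$, then
\begin{equation}\label{eq:ui}
\limsup_i\,\lim\E\|(\row_{Q'}-b_\tau)_+\|^2\le\beta(\tau)^2.
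\end{equation}
The Cauchy--Schwarz inequality gives $|\Gamma(Q,Q')|\le\int\|Q(\cdot,z')\|\row_{Q'}(x')P(dz')$. For such $Q'$, splitting $\row_{Q'}$ at $b_\tau$ shows that
\begin{equation}\label{eq:principle}
\|Q\|_1=o_i(1)\ \text{ and }\ \sup_i\lim\|Q\|_2<\infty\quad\Longrightarrow\quad\E|\Gamma(Q,Q')|=o_i(1).
\end{equation}

\begin{lemma}\label{lem:trace}
$\E|\Gamma(A_i,A_i)|=o_i(1)$.
\end{lemma}

\begin{proof}
Evaluate $p$ and $\Sigma$ at $\eta_s$. Put $\varrho(x)=\int B(x,z')^2p(z')\lambda(dz')=\E[\row_B(x)^2\mid\eta_s]$ and
\[
B_0(x,z')=B(x,z')\,\mathbf 1\{p(z')\ge1/i\}\,\mathbf 1\{\varrho(x)\le i\}.
\]
Since $\Pr(p(Z)<1/i)\le1/i$, the first indicator changes $B$ by at most $\|B\|_2/\sqrt i$ in $\|\cdot\|_1$. The second changes it by at most $\E\int\row_B^2\mathbf 1\{\varrho>i\}d\mu$ in $\|\cdot\|_2^2$. This is $o_i(1)$ by \eqref{eq:ui}, because $\E\mu\{\varrho>i\}\le\|B\|_2^2/i$. Thus $\|B-B_0\|_1=o_i(1)$ and $\|A-B_0\|_1=o_i(1)$. By \eqref{eq:A} and \eqref{eq:principle}, it remains to bound $\Gamma(B_0,B_0)$.

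Let $T$ be the operator on $L^2(\lambda)$ with symmetric, $\eta_s$-measurable kernel $T(z,z')=B_0(x,z')B_0(x',z)$. Writing $h(z')=p(z')+(h-p)(z')$ gives
\[
\Gamma(B_0,B_0)=\Gamma(\bar B_0,B_0)+\int h\cdot T(h-p)\,d\lambda.
\]
By Lemma~\ref{lem:coh}, $\|\bar B_0\|_1\le\|\bar B\|_2+\|B-B_0\|_1=o_i(1)$, so \eqref{eq:principle} handles the first term.

For the second, the truncations give $\int B_0(x,z')^2\lambda(dz')\le i^2$. Hence $\int|T(z,z')|\lambda(dz')\le iL$, and $T$ has operator norm at most $iL$ by Schur's test. Also, $\|T\|_\HS\le\gamma\sqrt n\,L$ by \eqref{eq:B}. Using $\int h^2d\lambda\le\kappa$, we obtain
\[
\E\Big(\int h\cdot T(h-p)\,d\lambda\Big)^2\le\kappa\,\E\,\mathrm{tr}(T^2\Sigma)\le\kappa\,iL^2\gamma\,\sqrt n\,\E\|\Sigma\|_\HS.
\]
For fixed $i$ this tends to zero, because $s$ is regular and $\gamma\to0$.
\end{proof}

Lemma~\ref{lem:trace} controls the variance. For normality we also need that no single direction dominates the influence kernel.

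\begin{lemma}\label{lem:op}
$\E[\op(A_i)^2]=o_i(1)$.
\end{lemma}

\begin{proof}
Fix $i$, let $G\in\cS_{s_0}$ be one of the predictors used in $g_i$, and put $q=s_0/s$ and $\Phi=\ip{e_j}{G(\eta_{s_0})}$. Condition on $(P,\eta_s,\eta_t)$. The indicators $J_z$ that the points $z$ of $\eta_s$ arrived by time $s_0$ are independent Bernoulli$(q)$ variables, and
\[
\ip{e_j}{G^s(\eta_s)-G^s(\eta_s-z)}=\Cov(\Phi,J_z)/(1-q).
\]
By Bessel's inequality, the squares of these quantities sum to at most $q/(1-q)$ times the conditional mean of $\Phi^2$. Taking expectations and using Mecke's formula and Lemma~\ref{lem:opt}(c), we get
\[
\lim\E\ip{f_P-g_j(\eta_t+Z)}{A(\cdot,Z)}^2\le C_i\,\omega_j^2.
\]
For $b>0$, let $A'(\cdot,z)=A(\cdot,z)\mathbf 1\{\|A(\cdot,z)\|\le b\}$ and $F=\ip{e_j}{A'(\cdot,Z)}$. Since $\E\|D_Zg_j\|^2\to0$, we conclude that $\lim\E F^2\le C_i\,\omega_j^2$.

Now condition on $(P,\eta_s,Z)$ and view $F$ as a function of $\eta_t-\eta_s$. The term $k=1$ in \eqref{eq:fock} gives
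\[
\E F^2\ge\delta\,\E\big\langle\E[A_j(\cdot,Z')\mid P,\eta_s,Z'],\,A'(\cdot,Z)\big\rangle^2.
\]
Since $A$ is $\eta_s$-measurable, it follows that
\[
\E|\ip{A(\cdot,Z')}{A'(\cdot,Z)}|\le(\E F^2/\delta)^{1/2}+\|A-A_j\|_2\|A\|_2.
\]
The left side is at least $\E|\ip{A'(\cdot,Z')}{A'(\cdot,Z)}|\ge\E[\op(A')^2]$. Letting $j\to\infty$ yields $\lim\E[\op(A')^2]\le2\omega_i\lim\|A\|_2$. We have $\|A-A'\|_1\le\|A\|_2^2/b$, so letting $b\to\infty$ and using \eqref{eq:A} gives $\E\,\op(A_i)=o_i(1)$. Finally, $\op(A_i)\le\|\row_{A_i}\|$, so \eqref{eq:ui} upgrades this to convergence of the second moment.
\end{proof}

\paragraph{Normal approximation.}
Define the centered residual, its variance, and the normalized leave-one-out sum by
\[
u_i(z;\eta)=\psi(z)-\theta^*-g_i(x;\eta)+\mu g_i(\eta),\qquad\sigma_i^2=\int u_i(z;\eta_t)^2P(dz),\qquad W_i=\frac{I(u_i)}{\sqrt{tn}},
\]
where $I$ refers to $\eta_t$. Note that $|u_i|\le2$ and $\int u_i\,dP=0$.

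\begin{lemma}\label{lem:clt}
Averaged over $P\sim\Pi_n$, both $|\E[W_i^2-\sigma_i^2\mid P]|$ and the distance $d_{\mathrm{BL}}((W_i,\sigma_i),(\sigma_i\zeta,\sigma_i))$, computed conditionally on $P$, are $o_i(1)$.
\end{lemma}

\begin{proof}
Let $Q^\circ(x,z')=Q(x,z')-\mu Q(\cdot,z')$, so that $\sqrt nD_{z'}u_i(z)=-A_i^\circ(x,z')$. Expanding the product gives $|\Gamma(Q^\circ,Q^\circ)-\Gamma(Q,Q)|\le3\,\op(Q)\|\row_Q\|$. Lemmas~\ref{lem:trace} and~\ref{lem:op} then imply $\E|\Gamma(A_i^\circ,A_i^\circ)|=o_i(1)$. By \eqref{eq:dual}, $\E[W_i^2-\sigma_i^2\mid P]=t\,\E[\Gamma(A_i^\circ,A_i^\circ)\mid P]$, which proves the first claim.

For the second, let $u,\sigma,W$ be defined with $U_\tau g_i$ in place of $g_i$, and put $Q=A_{i,\tau}^\circ$. The zeroth weight of $g_i-U_\tau g_i$ vanishes, so $\E\|g_i-U_\tau g_i\|^2\le\|A_i-A_{i,\tau}\|_2^2$. Together with \eqref{eq:dual}, this gives
\begin{equation}\label{eq:undo}
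\E(W-W_i)^2+\E(\sigma-\sigma_i)^2\le3\beta(\tau)^2+o_i(1),\qquad\E|\Gamma(Q,Q)|\le C\beta(\tau)+o_i(1),
\end{equation}
with $C$ independent of $i$ and $\tau$. By convexity, $\op(Q)\le U_\tau\op(A_i)$, so $\E[\op(Q)^2]=o_i(1)$. Also, $\row_Q\le2b_\tau$.

In the following calculation, $\E_P$ is expectation conditional on $P$, and constants do not depend on $P$ or $i$. We have
\[
D_zW=\frac{u(z)+I(D_zu)}{\sqrt{tn}},\qquad D_z(\sigma^2)=\int\big(2uD_zu+(D_zu)^2\big)dP.
\]
Since $k^2(1-\tau)^{2k}$ is bounded in $k$, equations \eqref{eq:weights} and \eqref{eq:dual} imply
\begin{equation}\label{eq:increments}
n\,\E_P\int\big((D_zW)^2+(D_z(\sigma^2))^2\big)P(dz)\le C_\tau.
\end{equation}
Let $\varphi=\varphi(W,\sigma^2)$ be bounded with bounded first and second derivatives, and let $\varphi_1,\varphi_2$ be its partial derivatives. By \eqref{eq:dual}, Taylor's theorem and \eqref{eq:increments},
\begin{align*}
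\E_P[W\varphi]&=\sqrt{tn}\,\E_P\int u(z)D_z\varphi\,P(dz)\\
&=\E_P[\sigma^2\varphi_1]+\E_P\int\varphi_1u(z)I(D_zu)\,P(dz)+\sqrt{tn}\,\E_P\Big[\varphi_2\int u(z)D_z(\sigma^2)P(dz)\Big]+O(n^{-1/2}).
\end{align*}
The third term is at most $C\,\E_P\op(Q)+O(n^{-1/2})$ in absolute value. Apply \eqref{eq:dual} to the second term and use $D(\varphi_1u)=\varphi_1Du+uD\varphi_1+D\varphi_1Du$. That term becomes
\[
t\,\E_P\Big[\varphi_1\Gamma(Q,Q)-\iint\sqrt n\,D_{z'}\varphi_1\,Q(x',z)u(z)\,dP^2+\iint D_{z'}\varphi_1\,Q(x,z')Q(x',z)\,dP^2\Big].
\]
By \eqref{eq:increments} and the Cauchy--Schwarz inequality, the middle part is at most $C_\tau(\E_P\op(Q)^2)^{1/2}$. The last is at most $2b_\tau\E_P\int|D_{z'}\varphi_1|\,\|Q(\cdot,z')\|P(dz')=O(n^{-1/2})$. Averaging over the prior, we obtain
\begin{equation}\label{eq:stein}
\E\big|\E_P[W\varphi-\sigma^2\varphi_1]\big|\le C_\varphi\,\beta(\tau)+o_i(1),
\end{equation}
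uniformly over $\varphi$ with given derivative bounds, where $C_\varphi$ does not depend on $\tau$.

For $a,b\in\R$ and $v\in[0,1]$, take $\varphi^v=\exp(\mathrm ivaW-(1-v^2)a^2\sigma^2/2+\mathrm ib\sigma^2)$, where $\mathrm i^2=-1$. Then $\frac d{dv}\E_P\varphi^v=\mathrm ia\,\E_P[W\varphi^v-\sigma^2\varphi_1^v]$. Integrate \eqref{eq:stein} over $v$, use \eqref{eq:undo}, and let $\tau\to0$. This gives
\[
\E\Big|\E_Pe^{\mathrm i(aW_i+b\sigma_i^2)}-\E_Pe^{\mathrm i(a\sigma_i\zeta+b\sigma_i^2)}\Big|=o_i(1)\qquad\text{for all }a,b.
\]
The laws on $\R\times[0,1]$ with second moment at most a given constant form a compact set, and these transforms separate them. On that set, $d_{\mathrm{BL}}$ is therefore as small as desired once finitely many transforms are sufficiently close. By the first claim and Markov's inequality, $\E_PW_i^2$ is bounded outside a set of arbitrarily small prior probability. The second claim follows.
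\end{proof}

\begin{lemma}\label{lem:compare}
$\E\big(\E[\sigma_i^2\mid P]-V_{\varepsilon_n}(P)\big)_+=o_i(1)$.
\end{lemma}

\begin{proof}
Fix $s_0\in(\rho,t)$ and a $[0,1]$-valued $G\in\cS_{s_0}$. With variances taken over a fresh point,
\[
\Var_P(\psi-G)\ge\sigma_i^2+2\ip{e_i}{g_i-G}-2\ip{e_i}1\,\mu(g_i-G).
\]
Lemma~\ref{lem:opt}(c) applies to $G$ and to the constant $1$. By Jensen's inequality its bound also holds for $g_i$, which is a convex combination of conditional expectations of predictors from earlier times. Hence
\begin{equation}\label{eq:compare}
\lim\E\big(\sigma_i^2-\Var_P(\psi-G)\big)_+\le6\omega_i.
\end{equation}
Taking $G=0$ gives the comparison with $\Var_P(\psi)$. It remains to find $G\in\cS_{s_0}$ with $\E[\Var_P(\psi-G)\mid P]\le R(P)+o(1)$, uniformly over the distributions at which $\A$ is $\varepsilon_n$-non-memorizing.

Put $\epsilon=\varepsilon_n+n^{-1/4}$, and call a pair of fits \emph{bad} if $n\mu\{|f-f'|>\epsilon\}>\epsilon$. For $|\eta|>m$, let $F(\eta)$ be the average output of $\A$ over seeds and ordered $m$-tuples drawn without replacement from $\eta$. Let $\pi(\eta)$ be the probability that replacing a uniform entry of such a tuple by a further point of $\eta$ produces a bad pair. Set $F=\pi=0$ if $|\eta|\le m$; at time $s_0$ this event has vanishing probability. Define
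\[
G=\chi_0F,\qquad\chi_0=(1-\pi/\sqrt\epsilon)_+.
\]
Given $P$, the value $\pi_k$ of $\pi$ on $k>m$ i.i.d.\ points is a bounded U-statistic, hence a reverse martingale in $k$. So $\sum_{k>m}\E(\pi_{k+1}-\pi_k)^2\le1$. As $\max_k\Pr(|\eta_{s_0}|=k)=O(n^{-1/2})$, we get $\E(D_Z\pi)^2=O(n^{-1/2})$. Therefore $D_Z\chi_0\to0$ in probability.

Next, $D_ZF=\frac m{|\eta|+1}\E[f'-f\mid\eta,Z]$, where $f$ is fitted to a random tuple from $\eta$ and $f'$ has a uniform entry replaced by $Z$. By exchangeability, the conditional probability that this pair is bad, given the multiset $\eta+Z$, is $\pi(\eta+Z)$. The probability that it is bad and $\chi_0(\eta+Z)>0$ is thus at most $\sqrt\epsilon$. So $\chi_0(\eta+Z)(f'-f)$ is diffuse. Lemma~\ref{lem:diffuse} now shows that $D_ZG=\chi_0(\eta+Z)D_ZF+FD_Z\chi_0$ is diffuse, that is, $G\in\cS_{s_0}$.

If $\A$ is $\varepsilon_n$-non-memorizing at $P$, then $\E[\pi\mid P]\le\epsilon$, and so $\E[1-\chi_0\mid P]\le\sqrt\epsilon$. Jensen's inequality gives $\E[\Var_P(\psi-F)\mid P]\le R(P)+o(1)$. The same bound follows for $G$, and \eqref{eq:compare} completes the proof.
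\end{proof}

We can now construct the rule. Draw $M\sim\mathrm{Poisson}(tn)$ independently of the $n$ labeled points. If $|M-tn|\le n^{3/4}$, let $\eta$ consist of the first $M$ points and set
\[
\hat\theta=\frac1M\sum_{z\in\eta}\big(\mu g_i(\eta-z)+\psi(z)-g_i(x;\eta-z)\big).
\]
Let $\hat\sigma^2$ be the empirical variance of $\psi(Z_k)-g_i(X_k;\eta)$ over the other $n-M$ points. On the complementary event, whose probability tends to zero, use the sample mean of $\psi$ and $\hat\sigma=0$. Finally, round both statistics randomly and without bias to the grid.

Conditionally on $M$, this estimator is unbiased for every $P$. On the main event and before rounding, $\sqrt n(\hat\theta-\theta^*)=t^{-1/2}(1+O(n^{-1/4}))W_i$, and $\hat\sigma-\sigma_i\to0$ in $L^2$ uniformly in $P$. Rounding changes $\sqrt n\,\hat\theta$ by at most $n^{-1/2}$. Lemmas~\ref{lem:clt} and~\ref{lem:compare} give $\E W_i^2\le1/4+o_i(1)$, and they bound the average loss by
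\[
(t^{-1/2}-1)\E|W_i|+(t^{-1}-1)\E W_i^2+o_i(1)\le t^{-1}-1+o_i(1).
\]
For large $i$, the limit of this bound is less than $c$. This contradicts the choice of $\Pi_n$ and proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:unlabeled} (finite unlabeled sample)}

Give the unlabeled points latent labels, and shuffle all $N'=N+n$ units. Conditionally on the shuffled pool, the positions of the labeled units form a uniform ordered sample without replacement. We obtain $n$ i.i.d.\ uniform draws from the pool by simulating their pattern of repetitions and filling it with the labeled units in order.

We apply Theorem~\ref{thm:main} to these draws. The feature space is $\{1,\dots,N'\}$ with the known uniform law $\mu'$, the score is $(k,y)\mapsto\psi(X_k,y)$, and the true distribution $P'$ is that of a uniform unit together with its label. The learner $\A'$ takes $m'=\lfloor(1+\rho)n/2\rfloor$ draws and fits $\A$ to the first $m$ distinct units. It predicts $0$ on those units and $f(X_k)$ on the others. If there are fewer than $m$ distinct units, which has probability $O(n/N)$, it predicts $0$ everywhere. This problem depends on the pool only through its features. Only finitely many labelings need to be considered, and the rules form a compact finite-dimensional set, so the rule can be selected measurably in the features.

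Units outside the training set are independent of $f$. Hence the test error $R'$ of $\A'$ satisfies $\E R'(P')\le R(P)+O(n/N)$. Also, $\E\Var_{P'}(\psi)\le\Var_P(\psi)$.

Suppose that $\A$ is $\varepsilon_n$-non-memorizing at $P$, and replace a uniform one of the $m'$ draws. Except with probability $O(n/N)$, neither the old nor the new unit occurs elsewhere among the draws. The training list of $\A$ is then unchanged or has one entry replaced, each entry with probability at most $1/m$. Outside a further event of probability $\varepsilon_n$, the two fits differ by more than $\varepsilon_n$ on a set of $\mu$-measure at most $\varepsilon_n/n$. The corresponding set for $\A'$ has expected $\mu'$-measure at most $\varepsilon_n/n+2/N'$. Two applications of Markov's inequality show that $\A'$ is $\varepsilon_n'$-non-memorizing at $P'$ with probability tending to one, where $\varepsilon_n'=(\varepsilon_n+n/N)^{1/4}$.

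For every $P$, the benchmark of the pool problem therefore has mean at most $V_{\varepsilon_n}(P)+o(1)$, uniformly. Finally, the pool mean of $\psi$ is unbiased for $\theta^*$ and has variance at most $1/N'=o(1/n)$. Averaging (i)--(iii) over the pool proves the corollary.\qed

\subsection{Proof of Corollary~\ref{cor:lsi} (arbitrary learners)}

Let $T_\tau$ be the Markov semigroup with Dirichlet form $\mathcal E$. It preserves means and the range $[0,1]$, and it contracts $L^2(\mu)$. The spectral theorem gives $\|f-T_\tau f\|^2\le\tau\mathcal E(f)$. Gross's theorem \cite{gross} gives $\|T_\tau f\|_{L^r(\mu)}\le\|f\|$ for $2\le r\le1+e^{2\tau}$. Choose $\tau=\tau_n\to0$ with $\tau E_n\to0$ and $\tau\log n\to\infty$.

Given $m'=\lfloor(1+\rho)n/2\rfloor$ points, let $F$ be the average of $\A$ over seeds and ordered $m$-tuples drawn without replacement. Let $\A'$ return $T_\tau F$. The function $F$ is a U-statistic. If the Hoeffding components of order $k$ of its symmetrized kernel have total variance $a_k$, integrated over $x$, then those of $F$ have total variance $a_k\binom mk/\binom{m'}k\le a_k(m/m')^k$. Replacing one point therefore gives
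\[
\E\|F-F'\|^2\le\frac2{m'}\sum_kk(m/m')^ka_k\le\frac Cn,
\]
where $C$ depends only on $\rho$. For fixed $\varepsilon>0$, we have $\|F-F'\|^2\le C/(\varepsilon n)$ with probability at least $1-\varepsilon$. On that event, taking $r=2+2\tau$,
\[
n\mu\{|T_\tau F-T_\tau F'|>\varepsilon\}\le n\Big(\frac C{\varepsilon^3n}\Big)^{1+\tau}\to0.
\]
Thus $\A'$ is $\varepsilon_n$-non-memorizing at every $P$, for some $\varepsilon_n\to0$.

It remains to compare test errors. We have $\Var_P(\psi-g)=\E\Var_P(\psi\mid X)+\Var_\mu(f_P-g)$ for every $g$, and the test error of $F$ is at most $R(P)$ by Jensen's inequality. Writing $\mathrm{sd}$ for standard deviation under $\mu$, the triangle inequality and the contraction property give
\[
\mathrm{sd}(f_P-T_\tau F)\le\mathrm{sd}(f_P-F)+\min\big\{\|f_P-T_\tau f_P\|,\ \|F-T_\tau F\|\big\}.
\]
Under either hypothesis, the last term has second moment at most $\tau E_n\to0$. So $\A'$ has test error at most $R(P)+o(1)$, and we apply Theorem~\ref{thm:main} to $\A'$.\qed

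\subsection{Proof of Theorem~\ref{thm:lower} (cost of memorization)}

Let $j(x)$ be the index of the largest coordinate of $x$. It divides $\R^d$ into $d$ cells of equal probability. Let $\mathrm{gap}(x)$ be the difference between the two largest coordinates, and put $b(x)=\min\{1,\mathrm{gap}(x)/a\}$ with $a=\delta/\sqrt{2\log d}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. By Jensen's inequality and $\E\max_kX_k\le\sqrt{2\log d}$,
\[
\beta:=\Pr(b(X)=1)=d\int\phi(v+a)\Phi(v)^{d-1}dv=\E e^{-a\max_kX_k-a^2/2}\ge e^{-\delta-a^2/2}.
\]
Hence $\liminf\beta\ge1-\delta$.

For $\xi\in\{-1,1\}^d$, let $P_\xi(Y=1\mid X=x)=(1+\xi_{j(x)}b(x))/2$. This function is continuous and piecewise linear, with gradient norm at most $1/(a\sqrt2)=\sqrt{\log d}/\delta$. A training point with $b(X)=1$ reveals the sign of its cell. The learner returns the true regression function on cells whose sign has been revealed in this way, and $1/2$ elsewhere. Its output satisfies the same Lipschitz bound. Its conditional mean squared error is zero at points of revealed cells where $b=1$, and at most $1/4$ elsewhere. Therefore
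\[
R(P_\xi)\le\tfrac14\big(1-\beta+(1-\beta/d)^m\big),
\]
which gives the first bound because $m/d=K-1$.

For the second bound, note that $\theta^*=\frac12+\frac{\mu b}{2d}\sum_j\xi_j$ and $\mu b\ge\beta$. Give $\xi$ the uniform prior. The signs of cells containing no labeled point remain independent and uniform given the data, and the expected number of such cells is $d(1-1/d)^n$. For every estimator, the Bayes risk multiplied by $n$ is thus at least
\[
n\cdot d\Big(1-\frac1d\Big)^n\Big(\frac\beta{2d}\Big)^2=\frac{K\beta^2}4\Big(1-\frac1d\Big)^n.
\]
Since $(1-1/d)^n\to e^{-K}$, the result follows.\qed

\end{document}
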